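# Optimal Sentiment Extraction from Text and Weakly Informative Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke, Kelly and Xiu (2019) learn the tone of words from news articles labeled by stock returns. Their estimation theorem requires each sentiment word to be detectable from its own association with returns, and it recovers tones only up to an unknown attenuation factor $\rho$. We improve both its conclusion and its hypothesis. In their setting, with at least three sentiment words per article, a closed-form estimator removes the attenuation and a logarithm, and lowers the relative error by a further factor of up to $1/\rho$. For i.i.d. articles with Poisson lengths, we determine up to constants how many articles are needed to find the sentiment words when the neutral words have an arbitrary joint law. That many articles also suffice to estimate tones at the minimax rate. With $k$ equally strong sentiment words among $m$, constant information per article, and return sensitivity $\theta$, the requirement falls from $k\theta^{-2}\log^2 m$ to $(k+\theta^{-2})\log m$. The optimal screening procedure is not polynomial time.

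Key words: Text Mining, Sentiment Analysis, Screening, Topic Modeling, Weak Supervision, Minimax Rate

## 1 Introduction

Stock returns provide a free label for every news article about a listed firm. The label is very noisy, since most price movement has nothing to do with any one article. A basic question for supervised text analysis is how much this noise must cost.

Ke, Kelly and Xiu (2019), henceforth KKX, give a model in which the question can be posed, and a procedure called SESTM. They consider $n$ articles and $m$ words, of which $k$ carry sentiment. An article contains $\bar s$ sentiment words on average. Their Theorem C.3 bounds the error in the vector $T$ of word tones by

$$\|\widehat T-\rho T\|_1\le C\sqrt{k\log (m)/(n\bar s)},\tag{1}$$

where $\rho$ measures the correlation between return ranks and sentiment. Its hypothesis (C.11) requires at least

$$n\gtrsim \log^2(m)/(\theta^2\gamma)\tag{2}$$

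articles, where $\theta$ is the sensitivity of returns to sentiment and $\gamma$ is the strength of the weakest sentiment word. Weak returns thus bias the estimate, inflate its relative error, and multiply the required sample size.

In this paper we show that much of this cost is avoidable, because the words of an article are noisy labels for one another. There are three results. First, in the setting of KKX, we sharpen (1) and estimate tones without attenuation. Second, in a random design, we replace (2) by $n\gtrsim n^*$, where

$$n^*=\frac{\log m}{\gamma(\theta^2+\kappa)}+\frac{\log m}{\theta^2\kappa},\qquad \kappa=\min\{1,k\gamma\}.\tag{3}$$

Our main result, Theorem B.3, delivers the improved estimation rate under this weaker hypothesis. Third, we prove that both $n^*$ and the rate are optimal in that design.

The estimation result is related to optimal unsupervised topic modeling (Bing et al., 2020). For short documents, Ke and Wang (2024) obtain the rate $\sqrt{k\log(n)/(n\bar s)}$ for well-separated topics with anchor words, when $\bar s\ge\log^3n$. There, every word follows the topic model. Here the relevant words are hidden in a larger vocabulary that is left unmodeled. The leading term of our rate has Gaussian analogues in Wu and Zhou (2021) and Ţifrea et al. (2023). Replacing a noisy response by an estimated factor is an idea of Bair et al. (2006) and Paul et al. (2008). Treating the words of a document as independent views is standard in moment methods (Anandkumar et al., 2012).

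The closest work on screening is Yi et al. (2016). They find the detection boundary for a sparse Gaussian mixture with flipped labels and known covariance, and it has the form of the first term in (3). Azar and Nadler (2024) study support recovery with few labels and identity covariance. In those models, a group of unexpectedly dependent features must be the signal. In ours, neutral words may form any number of topics, some stronger than sentiment. The second term in (3) shows what this costs: returns need only supply enough information to choose among polynomially many groups of words.

Our screening proof borrows several tools. Building a short list and selecting from it with side information comes from list-decodable learning (Charikar et al., 2017). The argument that rival candidates barely intersect the truth has a counterpart for semi-random planted cliques (Buhai et al., 2023). We use the exponential mechanism of McSherry and Talwar (2007), which Gupta et al. (2010) applied to greedy covering. We also use trimmed sums (see Lugosi and Mendelson, 2021) and, like Yi et al. (2016), differences of paired observations.

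Section 2 describes the model and methods, Section 3 compares the guarantees, and Section 4 concludes. Algorithms, theorems and proofs are in the appendix.

## 2 Methodology

Let $d_i$ be the vector of word counts of article $i$, and let $y_i$ be its return. We set $\operatorname{sgn}(y)=1$ if $y>0$ and $-1$ otherwise. The norm $\|\cdot\|$ is Euclidean, and $c,C$ are positive constants that may change between lines.

### 2.1 Model Setup

We use the model of KKX. The vocabulary consists of a set $S$ of $k$ sentiment-charged words and a set $N$ of neutral words. Article $i$ has sentiment $p_i\in[0,1]$, and we write $\eta_i=2p_i-1$. Articles are independent. Given $p_i$ and a length $s_i$, the variables $d_{i,[S]}$, $d_{i,[N]}$ and $y_i$ are independent, and

$$d_{i,[S]}\sim\text{Multinomial}(s_i,\,F+\eta_iT),\qquad \mathbb P(y_i>0)=g(p_i).\tag{4}$$

Here $g$ is increasing, $F$ is a positive probability vector, $|T_j|\le F_j$, and $\sum_jT_j=0$. The two sentiment topics are $F\pm T$.

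Let $\sigma^2$ be 12 times the variance of the $p_i$. Replacing $(\eta_i,T)$ by $(c\eta_i,T/c)$ and adjusting $g$ does not change the law of the data, so the natural target is $\sigma T$. On the uniform scale, which KKX use for their rank labels and simulations, $\sigma=1$. We measure the signal in the text by

$$\Theta=\sum_{j\in S}\frac{T_j^2}{F_j},\qquad \lambda=\bar s\sigma^2\Theta,\qquad \gamma=\min\Big\{1,\ \min_{j\in S}\frac{\bar sT_j^2}{F_j}\Big\}.$$

Thus $\lambda$ is the signal-to-noise ratio of a whole article. Our $\Theta$ is half that of KKX.

### 2.2 Screening for Sentiment-Charged Words

A group of sentiment words is much more strongly associated with returns than any one of its members. But there are exponentially many groups, and testing them all against returns gives up that advantage. We therefore use the text alone to reduce the candidates to at most $m^3$, and consult returns only afterwards.

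The reduction has two parts. We first retain sets of words that are linked internally and are not linked to outside words. Exponentially many sets may remain, but all except one carry almost no sentiment. We then cover the vocabulary greedily by the remaining sets. Only the correct set can cover the weaker sentiment words, so it must be chosen. Randomizing the greedy choice prevents it from exploiting chance correlations.

Algorithm 1 gives the details. It has no tuning parameters, but it enumerates subsets. Theorem B.1 shows that it recovers $S$ once $n\ge Cn^*$.

### 2.3 Learning Sentiment Topics

Given $S$, we split each article into three parts. The first part yields preliminary word weights. Applied to the second part, these give each article a text label. We regress the third part on the text label or on returns, whichever gives the stronger signal. This determines the direction of $T$. The covariance between scores of the second and third parts determines its length. No return enters this covariance, so there is no attenuation.

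Algorithm 2 implements these steps with a few matrix-vector products. Theorems B.2 and B.3 give its accuracy.

### 2.4 Scoring New Articles

Algorithm 3 scores a new article linearly and divides by the estimated scale. The score of KKX targets $\frac12+\rho^{-1}(p-\frac12)$. By Theorem B.4, ours targets $p$.

## 3 Comparison Versus SESTM

Table 1 specializes the results to $\sigma=1$, $\lambda\asymp k\gamma\asymp1$ and $\rho\asymp\theta$. In this case the words are about equally strong, and an article carries a constant amount of information about its sentiment.

Table 1: Orders of the Guarantees

| | KKX | This paper | Design |
|---|---|---|---|
| Articles required | $k\theta^{-2}\log^2m$ | $(k+\theta^{-2})\log m$ | random |
| Error for $\rho T$ | $\sqrt{k\log (m)/(n\bar s)}$ | $(1+\rho\sqrt k)/\sqrt{n\bar s}$ | fixed |
| Error for $T$ | attenuated by $\rho$ | $\sqrt{k/(n\bar s)}$ | both |

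Even if $\rho$ were known, (1) would bound the error for $T$ only by $\rho^{-1}\sqrt{k\log(m)/(n\bar s)}$. In the case shown, the new rate does not depend on the quality of returns, and the sample requirement improves by the factor $\min\{k,\theta^{-2}\}\log m$.

## 4 Conclusion

When the text is more informative than returns, returns are needed only to say which topic is sentiment and which end of it is positive. The text supplies the word list, the relative tones and their scale.

Two limitations remain. Our screening theorem and lower bounds concern the random design, in which lengths are Poisson and independent of the neutral counts. Also, Algorithm 1 takes exponential time. The results of Berthet and Rigollet (2013) and Yi et al. (2016) suggest that $n^*$ may not always be attainable efficiently, but we do not prove this.

# Appendix

## A Algorithms

Products of vectors are entrywise. For a vector $Z$ and an integer $t\ge1$, let $Z^{[t]}$ be $Z$ with its $3t$ largest entries in absolute value set to zero, with ties broken by index. Let $\Sigma_t(Z)$ be the sum of the entries of $Z^{[t]}$. Put $t_0=\lceil12\log m\rceil$.

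We call $Z$ *$t$-positive* if $\Sigma_t(Z)>\sqrt{2t}\,\|Z^{[t]}\|$. We call it *significant* if $Z$ or $-Z$ is $t_0$-positive.

**Algorithm 1.** Form four disjoint batches, numbered 0 to 3, of $n_0=\lfloor n/8\rfloor$ pairs of articles. Within a batch, $D_j\in\mathbb R^{n_0}$ lists the within-pair differences in the count of word $j$, and $R$ lists those of $1\{y>0\}$.

S1. From batch 0, set $\hat\varsigma_j^2=\Sigma_{t_0}(D_j^2)/n_0$, or 1 if this is zero. In the other batches put $X_j=D_j/\hat\varsigma_j$ and $X_A=\sum_{j\in A}X_j$. A set $A$ is *cohesive* in a batch if $X_BX_G$ is $(|B|t_0)$-positive for all disjoint nonempty $B,G\subset A$ with
$$|G|\ge|A|/4,\qquad |A\setminus G|\le2|B|.$$

S2. In batch 2, assign each word occurrence independently and uniformly to one of three groups. Let $X_j^{(l)}$ be three times the version of $X_j$ computed from group $l$. With $0/0=0$, put
$$\zeta_A=X_A^{(1)}/\|X_A^{(1)}\|,\qquad \Gamma(A)=\{j\in A:\ \Sigma_{t_0}(\zeta_AX_j^{(3)})>75\sqrt{t_0}\}.$$

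S3. For each $1\le h\le m'\le m$, let $V=\{1,\dots,m'\}$. Call $A\subset V$ *closed* if there is no $j\in V\setminus A$ for which $\zeta_AX_j^{(2)}$ is $t_0$-positive. Let $\mathcal A$ be the family of closed $h$-subsets of $V$ that are cohesive in batch 1. If $\mathcal A\ne\emptyset$, start from $U=V$ and repeat the following $m$ times: draw $A\in\mathcal A$ with probability proportional to $m^{6|\Gamma(A)\cap U|}$, add $A$ to a list $\mathcal L$, and delete $\Gamma(A)$ from $U$.

S4. In batch 3, keep those $A\in\mathcal L$ that are cohesive and have $RX_A$ significant. Put $j$ in $\widehat S$ if $RX_j$ is significant, or $j$ lies in a kept set, or $X_AX_j$ is significant for a kept set $A\not\ni j$. Let $\widehat A$ maximize $|\Sigma_{t_0}(RX_A)|/\sqrt{|A|}$ over kept sets, with $\widehat A=\emptyset$ if none is kept.

**Algorithm 2.** Use only the words in $\widehat S$. Let $\hat p_i$ be the rank of $y_i$ divided by $n$, and put $\hat\eta_i=2\hat p_i-1$. The *labels* are the unit vectors $z_1\propto(s_i\operatorname{sgn}y_i)_i$ and $z_2\propto\hat\eta$, and optionally a third unit vector $z_3$. Let $\Pi$ be the centering matrix on $\mathbb R^n$.

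S1. Split each article at random into three groups whose sizes differ by at most one. Let $M_l$ be the article-by-word matrix of relative frequencies in group $l$. Let $\widetilde F$ and $\widehat F$ be the average rows of $M_1$ and $M_2$. Put $H=\operatorname{diag}(\widetilde F)^{-1/2}$ and $Y_l=\sqrt{3/n}\,\Pi M_lH$.

S2. Let $w$ be a unit vector parallel to the longest of the vectors $Y_1'z$, where $z$ ranges over the labels. Choose its sign so that $z_1'Y_2w\ge0$. Put $x=Y_2w$.

S3. Let $b$ be the longest of the vectors $Y_3'z$, where $z$ ranges over the labels and $x/\|x\|$. Put $u=b/(b'w)$.

S4. Set $\hat\beta=\sqrt{\max\{x'Y_3w,0\}}$ and $\hat\beta_\rho=\sqrt{3/n}\,\hat\eta'x$. Output $\widehat F$, $\widehat T=\hat\beta H^{-1}u$ and $\widehat T_\rho=\hat\beta_\rho H^{-1}u$.

The output is arbitrary if a division by zero occurs.

**Algorithm 3.** For a new article with relative frequencies $\tilde d$ on $\widehat S$, output
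$$\hat p=\frac12+\frac{w'H(\tilde d-\widehat F)}{2\hat\beta}.$$

**Combining Algorithms 1 and 2.** Run Algorithm 1 on half of the articles. Let $\hat s$ be their average count of words in $\widehat S$, and put $s=\max\{3,\lceil\hat s/4\rceil\}$. In the other half, send each occurrence of a word in $\widehat S$ to part I or part II by a fair coin. Retain the articles with at least $s$ occurrences in part II, and sample exactly $s$ of those occurrences. Run Algorithm 2 on these samples, with
$$z_3\propto\Pi\Big(\sum_{j\in\widehat A}d^{\,\mathrm I}_{i,j}/\hat\varsigma_j\Big)_i ,$$
where $d^{\,\mathrm I}$ denotes counts in part I. Omit $z_3$ if this vector is zero.

## B Statistical Theory

Limits are taken as $n,m\to\infty$, and all parameters may vary along the sequence.

### B.1 Regularity Conditions

**Fixed design.** The $p_i$ and $s_i$ are deterministic, $\bar s$ is the average length, and $\sigma^2=3\|\Pi\eta\|^2/n$. As in KKX,
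$$\theta=\frac1{n\bar s}\sum_is_i\big(p_i-\tfrac12\big)\big(g(p_i)-\tfrac12\big),\qquad\rho=\frac3n\sum_i\eta_i\hat\eta_i.$$
We assume
$$\max\{3,\bar s/C\}\le s_i\le C\bar s,\qquad n\bar s\min_{j\in S}F_j/\log m\to\infty,\tag{B.1}$$
$$\textstyle\sum_i\eta_i=0,\qquad\sum_is_i(g(p_i)-\tfrac12)=0,\tag{B.2}$$
$$n\theta^2\to\infty,\qquad n\theta^2\bar s\Theta/k\to\infty.\tag{B.3}$$

Apart from the lower bound on $s_i$, these follow from (C.6), (C.8) and (C.11) of KKX. In particular, (C.11) implies $2n\theta^2\gamma\ge\log^2m$, which gives (B.3) because $\gamma\le1$ and $\bar s\Theta\ge k\gamma$. Their proof of Theorem C.3 also uses $s_i\ge\bar s/C$. The only new requirement is $s_i\ge3$.

**Random design.** The articles are i.i.d. and follow (4), with $\mathbb Ep_i=1/2$ and $\operatorname{Var}(p_i)=1/12$, so that $\sigma=1$. The length $s_i$ is Poisson with mean $\bar s$ and independent of $(p_i,y_i)$. The vector $d_{i,[N]}$ is independent of $(p_i,y_i,d_{i,[S]})$. Its law is otherwise arbitrary and need not have moments. We put $\theta=\operatorname{Cov}(p_i,g(p_i))$ and assume $\theta,\gamma>0$.

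### B.2 Accuracy of the Estimators in Algorithms 1 and 2

We begin with screening.

**Theorem B.1** (Sure Screening). *There is an absolute constant $C_0$ such that, in the random design with $n\ge C_0n^*$, Algorithm 1 satisfies $\mathbb P(\widehat S=S)\to1$.*

The first term of $n^*$ is the cost of recognizing one word with help from returns and the other sentiment words. The second is the cost of telling sentiment apart from neutral topics.

We turn to estimation. The next theorem accepts any consistent word list, such as the one that Theorem C.2 of KKX provides under their conditions.

**Theorem B.2** (Estimation in the Fixed Design). *Assume (B.1)–(B.3) and $\mathbb P(\widehat S=S)\to1$. Let $J=\min\{1,\lambda+(\theta^2+\rho^2)/\sigma^2\}$. Algorithm 2, with labels $z_1,z_2$, satisfies $\|\widehat F-F\|_1=O_P(\sqrt{k/(n\bar s)})$ and*
$$\|\widehat T_\rho-\rho T\|_1=O_P\Big(\frac{|\rho|}{\sigma}\sqrt{\frac k{n\bar sJ}}+\frac1{\sqrt{n\bar s}}\Big),\qquad
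\|\widehat T-\sigma T\|_1=O_P\Big(\sqrt{\frac k{n\bar sJ}}+\frac1{\sqrt{n\bar s\lambda}}\Big).$$

Cauchy–Schwarz gives $\rho^2/\sigma^2\le3$, so $\rho^2/\sigma^2\le3J$. Hence the bound for $\rho T$ is always of smaller order than (1).

**Theorem B.3** (Estimation at the Optimal Sample Size). *Consider the random design with $1\le\bar s\le k$, and let $J_0=\min\{1,\lambda+\theta^2\}$. There is an absolute constant $C_0$ such that, if $n\ge C_0n^*$, the combination of Algorithms 1 and 2 satisfies $\mathbb P(\widehat S=S)\to1$ and*
$$\|\widehat F-F\|_1=O_P\Big(\sqrt{\frac k{n\bar s}}\Big),\qquad\|\widehat T-T\|_1=O_P(err_n),\qquad err_n=\sqrt{\frac k{n\bar sJ_0}}+\frac1{\sqrt{n\bar s\lambda}}.$$

The two terms of $err_n$ are the errors in the direction and in the length of $T$. The condition $\bar s\le k$ is the short article case emphasized by KKX.

### B.3 Accuracy of the Estimator in Algorithm 3

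**Theorem B.4** (Scoring Error). *In Theorem B.2, suppose $\sigma=1$ and $n\lambda^2\to\infty$. For a new article with sentiment $p$ and $s_0$ sentiment words,*
$$|\hat p-p|=O_P\Big(\frac1{\sqrt{s_0\Theta}}+\frac1{\sqrt{n\lambda\min\{1,\lambda\}}}\Big).$$

### B.4 Lower Bounds

Fix an even $k\le\sqrt m$, a mean length $\bar s\le k$, and $a,r\in(0,1/2]$. Let $\mathcal P$ be the class of random designs with these values of $k$ and $\bar s$, and with
$$F_j=1/k,\qquad r/2\le|T_j|/F_j\le r,\qquad a/24\le\theta\le a/12.$$
Evaluate $n^*$ and $err_n$ at $\theta=a/12$, $\lambda=\bar sr^2$ and $\gamma=\lambda/k$. Throughout $\mathcal P$, the true values are within a factor 4 of these.

**Theorem B.5** (Optimality). *There is an absolute constant $c>0$ such that:*

*(a) if $n\le cn^*$ and $m$ is large, every estimator of $S$ has $\sup_{\mathcal P}\mathbb P(\widehat S\ne S)\ge1/2$;*

*(b) for every $n$, even if $S$ is known, every estimator of $T$ has*
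$$\sup_{\mathcal P}\mathbb P\big(\|\widehat T-T\|_1\ge c\min\{r,err_n\}\big)\ge1/8.$$

The truncation at $r$ is necessary, since $\widehat T=0$ has error at most $r$.

## C Mathematical Proofs

"With high probability" means with probability $1-o(1)$.

### C.1 Two Lemmas

**Lemma C.1.** *Let $Z$ have independent entries.*

*(a) If the entries are symmetric, $Z$ is $t$-positive with probability at most $e^{-t}$.*

*(b) If $\sum_i\mathbb EZ_i^2\le Q$ with $Q>0$, then with probability at least $1-3e^{-t}$,*
$$\Big|\Sigma_t(Z)-\sum_i\mathbb EZ_i\Big|\le6\sqrt{tQ},\qquad\|Z^{[t]}\|^2\le3Q.$$

*(c) If also $\sum_i\mathbb EZ_i\ge9\sqrt{tQ}$, then on that event $Z$ is $t$-positive and $-Z$ is not.*

*Proof.* For (a), condition on the absolute values and apply Hoeffding's inequality to the signs.

For (b), put $M=\sqrt{Q/t}$, $\tilde Z_i=Z_i1\{|Z_i|\le M\}$ and $L=\sum_i\min\{Z_i^2/M^2,1\}$. Since $\mathbb EL\le t$, we have $\mathbb P(L>3t)\le e^{(e-1)t-3t}\le e^{-t}$. If $L\le3t$, every entry exceeding $M$ in absolute value is trimmed. Then $\|Z^{[t]}\|^2\le3Q$ and $|\Sigma_t(Z)-\sum_i\tilde Z_i|\le3tM$.

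The truncation bias $|\sum_i\mathbb E(Z_i-\tilde Z_i)|$ is at most $Q/M=tM$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp\{\pm\sum_i(\tilde Z_i-\mathbb E\tilde Z_i)/M\}\le e^t$. So $|\sum_i(\tilde Z_i-\mathbb E\tilde Z_i)|\le2tM$ with probability at least $1-2e^{-t}$. The three errors add to $6tM=6\sqrt{tQ}$.

Part (c) follows because $3\sqrt{tQ}>\sqrt{2t\cdot3Q}$. □

The second lemma concerns the draws in step S3 of Algorithm 1. Its failure probability does not grow with the size of the family.

**Lemma C.2.** *Let $|\mathcal A|\le m^h$ and $A^*\in\mathcal A$, and let $W\subset V$ have $|W|\ge h/2$. Let $\Gamma(A)\subset V$ be random sets such that every $\Gamma(A)\setminus W$ is deterministic. Suppose that for each $A\ne A^*$ the events $\{j\in\Gamma(A)\}$, $j\in W$, are independent and have probability at most $m^{-9}$. Then*
$$\mathbb P\big(W\subset\Gamma(A^*)\text{ and }A^*\text{ is never drawn}\big)\le5/m.$$

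*Proof.* Replace $\Gamma(A^*)$ by the deterministic set $\Gamma(A^*)\cup W$. This changes nothing on the event in question. Define an auxiliary process that follows the same rule but uses $\Gamma(A)\setminus W$ for every $A\ne A^*$. Its law does not depend on the random sets.

Until the auxiliary process draws $A^*$, we have $W\subset U$, so $A^*$ has weight at least $m^{3h}$. Sets that would delete nothing have total weight at most $m^h$, so one of them is drawn with probability at most $m^{-2}$. Every other draw of a set $A\ne A^*$ deletes a word of $V\setminus W$, which can happen at most $m-1$ times. Hence the auxiliary process misses $A^*$ with probability at most $1/m$.

Now fix the random sets, and suppose that both processes are at state $U$. Let $\pi_U$ be the auxiliary law of the next draw. Put $N_A=|\Gamma(A)\cap W\cap U|$ for $A\ne A^*$, put $N_{A^*}=0$, and let
$$\phi(U)=\sum_A\pi_U(A)\,(m^{6N_A}-1).$$
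Then $\pi_U(N_A>0)\le\phi(U)$. The actual process gives each $A$ with $N_A=0$ the probability $\pi_U(A)/(1+\phi(U))$. So the processes can be coupled to draw the same such $A$ with probability at least $(1-\phi)/(1+\phi)\ge1-2\phi$. They then reach the same state.

For fixed $U$,
$$\mathbb E\phi(U)\le(1+m^{-3})^m-1\le2m^{-2}.$$
The auxiliary path is independent of the random sets. Summing along that path, the coupling fails with probability at most $m\cdot4m^{-2}$. □

### C.2 Proof of Theorem B.1

*Proof.* We have $3e^{-t_0}\le m^{-9}$. The hypothesis implies
$$n\gamma\ \ge\ n\gamma\max\{\theta^2,\kappa\}\ \ge\ \tfrac12C_0\log m,\qquad n\theta^2\kappa\ge C_0\log m.\tag{C.1}$$
We take $C_0$ large enough for each use below.

*Step 1: no neutral word is selected.* Condition on batches 0–2 and on $\mathcal L$, which has at most $m^3$ members. For $B\subset N$, the entries of $X_B$ are symmetric and independent of returns and sentiment counts. So Lemma C.1(a) applies to $RX_B$, and to $X_BX_G$ for $G\subset S$.

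If $A\in\mathcal L$ meets both $S$ and $N$, cohesion requires the product $X_{A\cap S}X_{A\cap N}$ to be $t$-positive for a given $t\ge t_0$. If $A\subset N$, keeping it requires $RX_A$ to be significant. If $A\subset S$, it selects $j\in N$ only when $X_AX_j$ is significant. Including the tests of $RX_j$, there are $O(m^4)$ such events, each of probability $O(m^{-12})$. With high probability, therefore, all kept sets and $\widehat S$ lie in $S$.

*Step 2: scales and moments.* Put $\mu_j=\bar sF_j\ge\gamma$ and $r_j=T_j/F_j$. Given $\eta_i$, the counts of the words $j\in S$ are independent Poisson variables with means $\mu_j(1+\eta_ir_j)$. Hence
$$\varsigma_j^2:=\mathbb ED_{j,1}^2=2\mu_j+\tfrac23\mu_j^2r_j^2,\qquad\mathbb ED_{j,1}^4\le C(\mu_j^4r_j^4+\mu_j^2+\mu_j)\le C\varsigma_j^4/\gamma.$$
By Lemma C.1(b) and (C.1), with high probability $\hat\varsigma_j^2/\varsigma_j^2\in[1/2,2]$ for all $j\in S$. Condition on such a batch 0. Put $v_j=\mu_jr_j/\hat\varsigma_j$ and $v_A=\sum_{j\in A}v_j$. Then
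$$\gamma/6\le v_j^2\le3,\qquad\hat\varsigma_j^2\ge\mu_j.$$

Let $\Delta$ list the within-pair differences of $\eta$. Its entries are bounded by 2 and have second moment $2/3$. Given the sentiments, the $X_{j,i}$, $j\in S$, are independent, with mean $v_j\Delta_i$ and variance at most 4. So for $A\subset S$, the conditional second moment of $X_{A,i}$ is at most $4v_A^2+4|A|$.

Call $A\subset S$ *one-signed* if its $v_j$ all have the same sign. In that case $v_A^2\ge|A|^2\gamma/6$, so the last bound is at most $28v_A^2/\min\{1,|A|\gamma\}$. For disjoint one-signed $B,G$, we have $\mathbb EX_{B,i}X_{G,i}=\frac23v_Bv_G$ and $\mathbb ER_iX_{B,i}=4\theta v_B$. Conditional independence now gives
$$\frac{(\mathbb EX_{B,i}X_{G,i})^2}{\mathbb E(X_{B,i}X_{G,i})^2}\ge c\min\{1,|B|\gamma\}\min\{1,|G|\gamma\},\qquad\frac{(\mathbb ER_iX_{B,i})^2}{\mathbb E(R_iX_{B,i})^2}\ge c\theta^2\min\{1,|B|\gamma\}.\tag{C.2}$$

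If $\theta^2\ge\kappa$, then (C.1), (C.2) and Lemma C.1(c) make every $RX_j$, $j\in S$, significant with high probability, and we are done. From now on assume $\theta^2<\kappa$, so that $n\gamma\kappa\ge\frac12C_0\log m$.

*Step 3: the target set.* After changing the signs of $\Delta$ and all $v_j$ if necessary, the set $P=\{j\in S:v_j>0\}$ has at least $k/2$ elements. Put $h=\min\{|P|,\lfloor1/\gamma\rfloor\}$, so that $\kappa/2\le h\gamma\le1$. Choose $m'$ so that $A^*=P\cap V$ has $h$ elements. We study step S3 for this pair $(h,m')$.

By (C.2) and Lemma C.1(c), the following holds in batches 1 and 3.

(∗) Let $B,G$ be disjoint and one-signed, with $1\le|B|\le h$ and $|G|\ge h/4$. With probability at least $1-3e^{-|B|t_0}$, the vector $\operatorname{sgn}(v_Bv_G)X_BX_G$ is $(|B|t_0)$-positive and its negative is not.

*Step 4: cohesive sets.* In the definition of cohesion of $A^*$, the set $A^*\setminus(B\cup G)$ has at most $|B|$ elements. So there are at most $m^{3b}$ pairs $(B,G)$ with $|B|=b$. By (∗) and a union bound, $A^*$ is cohesive in batches 1 and 3 with high probability.

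Let $A\ne A^*$ be an $h$-subset of $V$ for which $G=A\cap A^*$ has $|G|\ge h/4$. Put $b=|A\setminus A^*|$. There are at most $m^{2b}$ such sets for each $b\ge1$. Every word of $A\setminus A^*$ is neutral or has $v_j<0$. Let $B$ be the larger of these two classes, so that $|B|\ge b/2$.

Cohesion of $A$ requires $X_BX_G$ to be $(|B|t_0)$-positive. By Lemma C.1(a) or (∗), this has probability at most $3m^{-6b}$. Summing over $b$, with high probability
$$|A\cap A^*|<h/4\quad\text{for all }A\in\mathcal A\setminus\{A^*\}.\tag{C.3}$$

*Step 5: closed sets.* In batch 2, put $\alpha_A=\zeta_A'\Delta$. Condition on the sentiments, the neutral counts and group 1. By Poisson thinning, the $X_{j,i}^{(l)}$ with $j\in S$ and $l=2,3$ are independent. They have mean $v_j\Delta_i$, variance at most 12, and second moment at most 25. Thus Lemma C.1 applies to $\zeta_AX_j^{(l)}$ with total mean $v_j\alpha_A$ and $Q=25$. Its error bound is $30\sqrt{t_0}$, and the threshold in part (c) is $45\sqrt{t_0}$.

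Let $W$ consist of the $\lceil h/2\rceil$ words of $A^*$ with the smallest $v_j$, and put $\bar v=\max_{j\in W}v_j$. At least $h/2$ words of $A^*$ have $v_j\ge\bar v$. If $|A\cap A^*|<h/4$, at least $h/4$ of them lie outside $A$. If also $\bar v\alpha_A\ge45\sqrt{t_0}$, then $A$ is closed with conditional probability at most $m^{-9h/4}$, by independence across these words. A union bound over $m^h$ sets, together with (C.3), gives with high probability
$$v_j\alpha_A<45\sqrt{t_0}\quad\text{for all }j\in W,\ A\in\mathcal A\setminus\{A^*\}.\tag{C.4}$$

Next consider $A^*$, and write $X^{(1)}_{A^*}=v_{A^*}\Delta+\xi$. Given the sentiments, the entries of $\xi$ are independent and centered, with variance at most $12h$ and fourth cumulant at most $Ch/\gamma$. By Chebyshev's inequality, with probability $1-O(1/(n\gamma))$,
$$\|\Delta\|^2\ge n_0/2,\qquad|\xi'\Delta|\le n_0v_{A^*}/4,\qquad\|\xi\|^2\le24n_0h.$$
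Since $v_{A^*}\ge h\sqrt{\gamma/6}$, this yields
$$\alpha_{A^*}\ge\frac{n_0v_{A^*}/4}{2v_{A^*}\sqrt{n_0}+\sqrt{24n_0h}}\ge c\sqrt{n\kappa}.$$
Therefore $|v_j|\alpha_{A^*}\ge106\sqrt{t_0}$ for all $j\in S$.

Lemma C.1(b) now gives $\Gamma(A^*)=A^*$ with high probability. Moreover, $A^*$ is closed with high probability. For words of $V\setminus A^*$ with $v_j<0$, this follows from Lemma C.1(c). For neutral words it follows from Lemma C.1(a), since they are independent of $\zeta_{A^*}$. Hence $A^*\in\mathcal A$.

*Step 6: the list contains $A^*$.* Condition on batches 0–2, including their sentiments, except for the group 3 counts of the words in $W$. This fixes $\mathcal A$, every $\alpha_A$, and every $\Gamma(A)\setminus W$. On (C.4), for each $A\ne A^*$ the events $\{j\in\Gamma(A)\}$, $j\in W$, are independent. Each has probability at most $m^{-9}$, because $45+30=75$. By Lemma C.2, $A^*\in\mathcal L$ with high probability.

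In batch 3, $A^*$ is cohesive by Step 4, and $RX_{A^*}$ is significant by (C.2) and the last inequality in (C.1). So $A^*$ is kept. By (∗), $X_{A^*}X_j$ is significant for every $j\in S\setminus A^*$. All of these events hold with high probability, so $S\subset\widehat S$. □

### C.3 Proofs of Theorem B.2 and Theorem B.4

We first analyze Algorithm 2 with general labels. Put $e=\Pi\eta/\|\Pi\eta\|$, $q_l=z_l'e$ and $q=\max_l|q_l|$. Let $\bar\eta$ be the average of the $\eta_i$, and let $\sigma^2=3\|\Pi\eta\|^2/n$.

**Lemma C.3.** *Suppose $S$ is known, and the sentiments, lengths and labels are deterministic. Suppose $s_i\ge s\ge3$, $\bar\eta\to0$, and $ns\min_jF_j\ge C_1\log m$ for a large absolute constant $C_1$. Put $\epsilon=(ns)^{-1/2}$, $\lambda_s=s\sigma^2\Theta$ and $J_s=\min\{1,q^2+\lambda_s\}$. Assume*
$$q_1>0,\qquad n\lambda_sq_1^2\to\infty,\qquad n\lambda_sq^2/k\to\infty.\tag{C.5}$$
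*Then*
$$\|\widehat F-F-\bar\eta T\|_1=O_P(\epsilon\sqrt k),\qquad\|\widehat T-\sigma T\|_1=O_P\big(\epsilon\sqrt{k/J_s}+\epsilon/\sqrt{\lambda_s}\big).$$
*If $\bar\eta=0$, then also $\|\widehat T_\rho-\rho T\|_1=O_P\big(\epsilon(|\rho|/\sigma)\sqrt{k/J_s}+\epsilon\big)$.*

*Proof.* Each group has at least $s/5$ words. The matrices $M_l$ are independent and have independent rows. Row $i$ has mean $F+\eta_iT$ and covariance at most $(10/s)\operatorname{diag}(F)$. Cauchy–Schwarz gives the bound on $\widehat F$. Chernoff's inequality gives $F/2\le\widetilde F\le2F$ with high probability, and we work on this event. Write
$$Y_l=ev'+\Xi_l,\qquad v=\sigma HT,\qquad\|v\|\asymp\sigma\sqrt\Theta=\epsilon\sqrt{n\lambda_s}.$$

For $l=2,3$ and unit vectors $f_1,f_2$ determined by earlier groups, the conditional second moment of $f_1'\Xi_lf_2$ is at most $60\epsilon^2$. Summing over coordinate vectors where needed,
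$$f_1'\Xi_lf_2=O_P(\epsilon),\qquad\|\Xi_l'f_1\|=O_P(\epsilon\sqrt k),\qquad\|\Xi_lf_2\|=O_P(\epsilon\sqrt n).\tag{C.6}$$
The middle bound also holds for $l=1$ and deterministic $f_1$, because $H_{jj}^2\le2/F_j$.

Consider at most four unit vectors $z$ that satisfy the middle bound and include the labels. Put $q_*=\max|z'e|\ge q$. By (C.5), $q_*\|v\|/(\epsilon\sqrt k)\to\infty$. With high probability, the longest $Y_l'z$ therefore has $|z'e|\ge q_*/2$. It is a nonzero multiple of
$$v+\delta,\qquad\|\delta\|=O_P(\epsilon\sqrt k/q_*)=o_P(\|v\|).\tag{C.7}$$

Put $\beta=v'w$. By (C.7) with $l=1$, $|\beta|/\|v\|\to1$ in probability. The vector $w$ is determined by group 1 up to sign, so (C.6) applies to it. Since $z_1'Y_2w=q_1\beta+O_P(\epsilon)$, (C.5) and the sign rule give $\beta>0$ with high probability. Also,
$$x'e=\beta+O_P(\epsilon),\qquad\|x\|\le\beta+O_P(\epsilon\sqrt n).$$
Hence $\|x\|/|x'e|=O_P(1+\lambda_s^{-1/2})$, and in step S3 we have $1/q_*=O_P(J_s^{-1/2})$. By (C.7), $u=(v+\delta)/(\beta+\delta'w)$. It follows that
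$$\|\beta u-v\|=O_P(\epsilon\sqrt{k/J_s}),\qquad\|u\|=O_P(1).\tag{C.8}$$

Next, $x'Y_3w=\beta x'e+x'\Xi_3w=\beta^2+O_P(\beta\epsilon+\epsilon^2\sqrt n)$. Therefore
$$|\hat\beta-\beta|\le|x'Y_3w-\beta^2|/\beta=O_P\big(\epsilon+\epsilon/\sqrt{\lambda_s}\big).\tag{C.9}$$
If $\bar\eta=0$, then $\sqrt{3/n}\,\hat\eta'e=\rho/\sigma$. Since $\|\hat\eta\|\le\sqrt n$, we get $\hat\beta_\rho=\beta\rho/\sigma+O_P(\epsilon)$.

Finally, $\sum_j\widetilde F_j=1$ implies $\|H^{-1}f\|_1\le\|f\|$ for every $f$, and $H^{-1}v=\sigma T$. The remaining claims follow from (C.8) and the bounds on $\hat\beta$ and $\hat\beta_\rho$. □

The $O_P$ bounds in this proof have absolute constants. So the lemma can be applied conditionally when its hypotheses hold in probability.

*Proof of Theorem B.2.* On $\{\widehat S=S\}$ the output agrees with that for known $S$, so it suffices to treat that case. By (B.2), $\theta$ is a weighted covariance of $p_i$ and $g(p_i)$. It is nonnegative by monotonicity, and positive by (B.3).

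The sum $\sum_is_i\operatorname{sgn}(y_i)e_i$ has mean $4\sqrt{3n}\,\bar s\theta/\sigma$ and variance $O(\bar s^2)$. Since $\sigma\le\sqrt3$ and $n\theta^2\to\infty$, we get $q_1\ge c\theta/\sigma$ with high probability. Then $n\lambda q_1^2/k\ge cn\theta^2\bar s\Theta/k\to\infty$. Also, $|q_2|\ge|\rho|/(\sqrt3\sigma)$.

Returns are independent of the text. Condition on them and apply Lemma C.3 with $s=\min_is_i\asymp\bar s$. □

*Proof of Theorem B.4.* Given group 1, the vectors $\tilde d$ and $\widehat F$ have means $F+(2p-1)T$ and $F$. Their covariances are at most $(2/s_0)\operatorname{diag}(F)$ and $10\epsilon^2\operatorname{diag}(F)$. Hence
$$w'H(\tilde d-\widehat F)=(2p-1)\beta+O_P(s_0^{-1/2}+\epsilon).$$
We have $\beta\asymp\sqrt\Theta$. By (C.9), $\hat\beta/\beta-1=O_P((n\lambda\min\{1,\lambda\})^{-1/2})=o_P(1)$. Dividing by $2\hat\beta$ proves the claim. □

### C.4 Proof of Theorem B.3

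*Proof.* By Theorem B.1 and Chebyshev's inequality, $\widehat S=S$ and $\hat s/\bar s\in[1/2,2]$ with high probability. Condition on the first half of the data. Then $s\asymp\bar s$. Each remaining article is retained with probability at least $c$, independently of its sentiment, its return and its part I. So the number retained is of order $n$ with high probability.

Given the sentiments, the sampled words follow (4) with length $s$, independently of the labels. Among retained articles, the empirical quantities in Lemma C.3 satisfy $\bar\eta=O_P(n^{-1/2})$ and $\sigma=1+O_P(n^{-1/2})$. Its frequency condition follows from $\bar sF_j\ge\gamma$ and (C.1).

It remains to check (C.5). The sample covariance of $\operatorname{sgn}(y_i)$ and $\eta_i$ is $4\theta+O_P(n^{-1/2})$, so $q_1\ge c\theta$ with high probability. Since $\lambda\ge k\gamma\ge\kappa$, (C.1) gives $n\lambda q_1^2\to\infty$. If $\theta^2\ge\kappa$, it also gives $n\lambda q_1^2/k\to\infty$.

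Suppose $\theta^2<\kappa$, and use the notation of Section C.2. Put $\nu_A=|v_A|/\sqrt{|A|}$. By Lemma C.1(b) and (C.1), with high probability every $A\in\mathcal L$ with $A\subset S$ satisfies
$$\Big|\frac{|\Sigma_{t_0}(RX_A)|}{4n_0\theta\sqrt{|A|}}-\nu_A\Big|\le3\sqrt{\frac{t_0}{n_0\theta^2}}\,(\nu_A+1)\le\frac{\sqrt\kappa}{100}(\nu_A+1).$$
All kept sets lie in $S$, the set $A^*$ is kept, and $\nu_{A^*}\ge\sqrt{\kappa/12}$. Hence $\nu_{\widehat A}\ge c\sqrt\kappa$.

Before normalization, $z_3$ equals $\frac12v_{\widehat A}\Pi\eta+\Pi\xi$. Here the entries of $\xi$ are conditionally independent and centered, with variance at most $|\widehat A|$. Thus $e'\xi=O_P(|\widehat A|^{1/2})$ and $\|\xi\|=O_P((n|\widehat A|)^{1/2})$. As $n\kappa\to\infty$, it follows that $1/|q_3|=O_P(\kappa^{-1/2})$. Since $n\lambda\kappa/k\ge n\gamma\kappa\to\infty$, (C.5) holds in probability.

Lemma C.3 now gives the stated rates for the targets $F+\bar\eta T$ and $\sigma T$. These differ from $F$ and $T$ by $O_P(n^{-1/2})$ in $\ell^1$, and $n^{-1/2}\le\sqrt{k/(n\bar s)}$. □

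### C.5 Proof of Theorem B.5

*Proof.* Let $\eta$ be uniform on $[-1,1]$, and let $y\in\{\pm1\}$ have conditional mean $a\eta$. Then $\theta=a/12$. Put $\mu=\bar s/k\le1$. A *pair with polarity $u$* consists of two words with conditionally independent Poisson counts of means $\mu(1\pm u\eta)$. We take $S$ to consist of $k/2$ pairs, so a pair with polarity $u$ has tones $\pm u/k$.

*Step 1: information in one pair.* Let $Z$ consist of $y$ and at most $k/2$ pairs with polarities in $[0,r]$. Put $\psi=\mathbb E(\eta\mid Z)$. The Kullback–Leibler divergence of the law of $Z$ given $\eta$ from its law given $\eta=0$ is at most $a^2+k\mu r^2=a^2+\lambda$. This bounds the mutual information of $\eta$ and $Z$. Pinsker's inequality then gives
$$\mathbb E\psi^2\le\min\{1,2(a^2+\lambda)\}\le CJ_0.\tag{C.10}$$
If $y$ is omitted from $Z$, the term $a^2$ can be dropped.

Let $P_u$ be the joint law of $Z$ and one further pair $(d_1,d_2)$ with polarity $u\in[0,r]$. Under $P_0$, that pair is independent of $Z$, and $K=d_1+d_2$ is Poisson with mean $2\mu$. The density of $P_u$ with respect to $P_0$ is
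$$\ell(u)=\int(1+u\eta)^{d_1}(1-u\eta)^{d_2}\,\mathbb P(d\eta\mid Z).$$
It satisfies $\ell\ge2^{-K}$, $|\ell'(0)|\le K|\psi|$ and $|\ell''|\le K(K-1)2^K$. Therefore
$$\chi^2(P_u,P_{\tilde u})\le2(u-\tilde u)^2\,\mathbb E_0\big[2^KK^2\psi^2+r^28^KK^2(K-1)^2\big]\le C\mu J_0(u-\tilde u)^2.\tag{C.11}$$
In the last step, the expectation is at most $C(\mu\mathbb E\psi^2+\mu^2r^2)$, and $\mu r^2=\gamma\le J_0$.

*Step 2: screening.* We use Fano's inequality in the following form. If $M$ laws each have divergence at most $I$ from a common law, then $n$ observations identify a uniformly chosen one with probability at most $(nI+\log2)/\log M$.

First, fix $k/2-1$ pairs with polarity $r$, and arrange the other words into $M=\lfloor(m-k)/2\rfloor+1$ pairs. Under hypothesis $l$, pair $l$ has polarity $r$. The other $M-1$ pairs have polarity zero and are neutral. Compare with the law in which all $M$ polarities are zero. By (C.11), $I\le C\gamma J_0\le C\gamma(\theta^2+\kappa)$.

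Second, form $M=\lfloor m/k\rfloor$ independent blocks. Each has its own $\eta$ and $k/2$ pairs with polarity $r$. Under hypothesis $l$, the return follows the $\eta$ of block $l$, so all other blocks are neutral. Compare with the law in which $y$ is an independent fair sign. By (C.10) without $y$, $I\le a^2\min\{1,2\lambda\}\le C\theta^2\kappa$.

In both constructions, leftover words never occur and $\log M\ge c\log m$. If $n\le cn^*$, then $nI\le\frac14\log M$ in at least one of them. This proves (a).

*Step 3: direction.* Give each of the $k/2$ pairs polarity $r$ or $r-\delta$, where $\delta=\min\{r/2,\ c(n\mu J_0)^{-1/2}\}$. By (C.11), samples from two models that differ in one pair are within total variation distance $1/2$.

Under the uniform prior, rounding any estimator therefore misidentifies each polarity with probability at least $1/4$. The number of errors has mean at least $k/8$ and is at most $k/2$. So it is at least $k/16$ with probability at least $1/8$. Each error costs at least $\delta/(2k)$ in $\ell^1$. This gives the lower bound $c\min\{r,\sqrt{k/(n\bar sJ_0)}\}$.

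*Step 4: length.* If $\lambda>1$, the first term of $err_n$ dominates, so assume $\lambda\le1$. Let all pairs have polarity $u$, and let $\mathbb E(y\mid\eta)=b\eta$. For $\delta\le1/2$, compare the two members of $\mathcal P$ with
$$(u,b)=(r,\,(1-\delta)a)\qquad\text{and}\qquad(u,b)=((1-\delta)r,\,a).$$

An article can be reduced to $y$, its length $K\sim\text{Poisson}(\bar s)$, and the signs $\omega_1,\dots,\omega_K$ of its words in random order. Given $K$, the density with respect to independent fair signs is
$$\mathbb E_\eta\Big[(1+b\eta y)\prod_{i\le K}(1+u\eta\omega_i)\Big]=\sum_{q\ge0}u^q\big(\mathbb E\eta^q+by\,\mathbb E\eta^{q+1}\big)e_q(\omega).$$
The elementary symmetric polynomials $e_q$ are orthogonal, with second moments $\binom Kq$.

The two models have the same coefficients for $q=0,1$, because they share the value of $ub$. For $q\ge2$, their coefficients differ by at most $q\delta r^q$. Pairing $\eta$ with $-\eta$ and using the arithmetic-geometric mean inequality, both densities are at least $\frac12\tau^{-K}$, where $\tau=(1-r^2)^{-1/2}\le1+r^2$. Since $\mathbb E[\tau^K\binom Kq]=e^{\bar s(\tau-1)}(\bar s\tau)^q/q!$, we obtain
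$$\chi^2\le2\delta^2e^\lambda\sum_{q\ge2}q^2\frac{(2\lambda)^q}{q!}\le C\delta^2\lambda^2.$$

Take $\delta=\min\{1/2,\ c/(\lambda\sqrt n)\}$. The two samples are then within total variation distance $1/2$, while the tone vectors are $\delta r$ apart in $\ell^1$. Under one of the models, any estimator errs by at least $\delta r/2$ with probability at least $1/4$. Since $r/(\lambda\sqrt n)=1/\sqrt{n\bar s\lambda}$, this and Step 3 prove (b). □
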